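# Monotone Comparative Statics without Pure Equilibria: Symmetric Piecewise Supermodular Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of supermodular games handles mixed equilibria by bounding them between pure ones. It therefore does not apply to price dispersion, all-pay contests, or wars of attrition. We show that for symmetric equilibria of symmetric games on an interval, complementarity is needed only away from ties. Payoffs may jump at ties, provided that they are continuous given the player's rank, that ties are broken at random, and that the jumps at any one action do not conflict in sign. The symmetric mixed equilibria then form a nonempty complete lattice under stochastic dominance, whose extremal elements rise with complementary parameters. With two players and piecewise smooth payoffs, our condition is also necessary for the comparative statics to survive separable perturbations. The lattice and comparative statics results extend to monotone equilibria with independent private types, and with multidimensional actions whose rank effects are additive across dimensions.

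## 1 Introduction

Many economic models predict a distribution. Firms that compete for informed consumers randomize their prices (Varian, 1980; Burdett and Judd, 1983), as do contestants choosing effort and parties choosing when to concede. The basic comparative statics question in these models is whether a stronger incentive to take high actions shifts the equilibrium distribution upward.

Che, Kim, and Kojima (2026) single out strategic randomization as a main gap in the theory of monotone comparative statics (MCS). They remove one obstacle, which is that lotteries over multidimensional actions do not form a lattice. Their Theorem 7 shows that the mixed equilibria of a pseudo supermodular game lie between two pure equilibria, and that these bounds move monotonically.

A second obstacle remains. A theory built on monotone best responses produces pure equilibria, so it cannot cover a game in which players must randomize. In an all-pay auction, for example, a bidder wants to top her rival until this becomes too expensive, and then she drops out.

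This paper develops MCS for such games. We study symmetric games that are **piecewise supermodular**. The main requirement is that the gain from raising one's action from $x$ to $x'$ weakly increases with a rival's action *while that rival stays below $x$ or stays above $x'$*. No complementarity is required of a rival who enters or crosses $[x,x']$. Payoffs are continuous given the player's rank, and ties are broken at random. With three or more players, we also require that the jumps a player faces at a given action have a common sign.

Our main result (Theorem 1) is that the symmetric equilibria in monotone strategies form a nonempty complete lattice, which rises with any complementary parameter. With complete information and one-dimensional actions, these are all the symmetric mixed equilibria. The largest and smallest may both be atomless. The theorem allows independent private types. It also allows multidimensional actions when rank effects are additive across dimensions.

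The result rests on a sandwich theorem (Theorem 2), which takes the place of Tarski's theorem. Roughly, suppose no one wants to deviate downward from one strategy, and no one wants to deviate upward from a higher strategy. Then an equilibrium lies between the two. We confine the players to the region between these strategies and prove that the constraints do not bind. Symmetry is what makes this work: whenever a player is at her bound, so are almost all the rivals she could pass with a small move.

We also prove a converse (Theorem 3). For two players with piecewise smooth payoffs, piecewise supermodularity is exactly the condition under which MCS survives all separable perturbations. Finally, we add price-sensitive shoppers to a supermodular Bertrand market. This eliminates every symmetric pure equilibrium, but the equilibrium set still rises with cost. If profit from the other consumers is concave in own price, the set falls with the mass of shoppers.

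**Related Literature.** Our conclusions parallel those of Topkis (1979), Vives (1990), Milgrom and Roberts (1990), Milgrom and Shannon (1994), and Zhou (1994). Echenique (2003) and Che, Kim, and Kojima (2026) treat mixed strategies, and Van Zandt and Vives (2007) treat Bayesian games. All of these papers rely on monotone best responses, which our games generally lack. They allow asymmetric players and more general action sets. Section 4 shows that our result fails for general asymmetric games and for finite action sets.

Dasgupta and Maskin (1986), Reny (1999), and Olszewski and Siegel (2023) prove existence in discontinuous games. Athey (2001), McAdams (2003), and Reny (2011) prove existence of monotone equilibria. Our treatment of finite approximating games follows Athey and McAdams. These existence theorems do not order equilibria or compare them across parameters.

Comparative statics of mixed equilibria have mostly been obtained by solving particular models. Baye, Kovenock, and de Vries (2012) solve symmetric two-player contests with affine spillovers. Betto and Thomas (2023) solve all-pay auctions with nonlinear spillovers through integral equations, and Albrecht and Whitmeyer (2026) study pass-through under price dispersion. Closest in spirit are Anderson, Smith, and Park (2017), who obtain monotone comparative statics in large timing games whose payoffs depend on a player's own time and quantile. We allow payoffs to depend on all the rivals' actions, and we need no formula for the equilibrium.

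The use of sub- and supersolutions comes from the theory of differential equations, in particular Perron's method (Ishii, 1987) and obstacle problems (Lewy and Stampacchia, 1969). Related conditions that restrict only off-diagonal effects appear in Nishimura and Ok (2012) and Galichon, Samuelson, and Vernet (2022).

Section 2 defines the games and Section 3 presents the main results. Section 4 examines the necessity of the assumptions, Section 5 gives the pricing application, and Section 6 concludes. Proofs not given in the text are in the Appendix.

## 2 Preliminaries

### 2.1 Piecewise supermodular games

There are $n\ge1$ players. Each privately observes a type $q$, drawn independently and uniformly from $(0,1)$, and chooses an action in $X=[0,1]^d$. Vectors are ordered componentwise, and $\lambda$ denotes Lebesgue measure.

We first describe the payoff from competing in a single dimension. Let $x\in[0,1]$ be a player's action and let $y^1\le\dots\le y^{n-1}$ be her rivals' actions in increasing order. Put $y^0=0$ and $y^n=1$. For $k=0,\dots,n-1$, let
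$$\Omega_k=\{(x,y):y^k\le x\le y^{k+1}\}$$
be the set of profiles at which she can be ranked above exactly $k$ rivals. A **rank-order payoff** $\rho$ is given by bounded *pieces* $\pi_k(x,y,q)$ that are continuous in $(x,y)\in\Omega_k$ and measurable in $q$. Ties are broken uniformly at random, so $\rho(x,y,q)$ is the average of $\pi_k(x,y,q)$ over the $k$ with $(x,y)\in\Omega_k$. On $\Omega_{k-1}\cap\Omega_k$, we call $\pi_k-\pi_{k-1}$ a *jump*.

All players have the same payoff function,
$$u(x,y,q)=w(x,y,q)+\sum_{j=1}^d\rho_j(x_j,y_j,q).\tag{1}$$
Here $y\in X^{n-1}$ lists the rivals' actions and $y_j$ lists their $j$th components. Each $\rho_j$ is a rank-order payoff. The function $w$ is bounded, continuous in $(x,y)$, measurable in $q$, and symmetric in the rivals.

The game is **piecewise supermodular** if the following conditions hold.

- **(P1)** $w$ is supermodular in $x$ and has increasing differences in $(x,y)$ and in $(x,q)$.
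- **(P2)** For each $j$ and all scalars $x<x'$, consider the gain $\rho_j(x',y,q)-\rho_j(x,y,q)$ at profiles with no rival at $x$ or $x'$. This gain is nondecreasing in $q$. It is also nondecreasing in each rival's action on $[0,x)$, and separately on $(x',1]$.
- **(P3)** For each $j$, each scalar $x$, and each $q$, the jumps of $\rho_j$ at own action $x$ are either all nonnegative or all nonpositive.

The sign in (P3) may vary with $j$, $x$, and $q$. With two players there is only one jump at each action, so (P3) holds automatically.

**Example 1 (Two-player games).** Let $n=2$ and $d=1$, with $w=0$ and payoffs independent of $q$. The game is piecewise supermodular exactly when $\pi_0$ and $\pi_1$ are each supermodular on their own triangle. The two pieces need not be related in any way. This covers the war of attrition with a deadline, where $\pi_0=-x$ and $\pi_1=v-y$. It also covers all the affine contests of Baye, Kovenock, and de Vries (2012), with any cap on actions.

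**Example 2 (Contests, auctions, and capacity constraints).** If the pieces do not depend on $y$, the part of (P2) that concerns rivals holds trivially. The following are therefore piecewise supermodular for every $n$:

- all-pay contests, $\pi_k=v_k-c(x)$, with prizes $v_0\le\dots\le v_{n-1}$ and any continuous cost $c$;
- first-price auctions, $\pi_{n-1}=\theta(q)-x$ and $\pi_k=0$ otherwise, with a bounded nondecreasing value $\theta$;
- Bertrand–Edgeworth competition, $\pi_k=(x-c)\min\{\omega,(D(x)-k\omega)^+\}$, with capacity $\omega$ and continuous demand $D$.

One can use a different such payoff in each dimension and add any $w$ satisfying (P1), for instance to capture spillovers or economies of scope.

### 2.2 Strategies and orders

A **monotone strategy** is a nondecreasing function $Q:(0,1)\to X$. We identify functions that agree almost everywhere, use left-continuous versions, and order them pointwise. By Helly's theorem, the monotone strategies are compact in $L^1$. For these functions, $L^1$ convergence is the same as convergence almost everywhere.

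Let $U(x;Q,q)$ and $W(x;Q,q)$ be the expectations of $u$ and $w$ when all rivals use $Q$. We call $Q$ an **equilibrium** if $Q(q)$ maximizes $U(\cdot\,;Q,q)$ over $X$ for almost every $q$.

The type serves both as private information and as a randomization device. If payoffs do not depend on $q$, then $Q$ represents a mixed strategy, and for $d=1$ it is that strategy's quantile function. If payoffs depend on a private characteristic $\theta$, we let $\theta(q)$ be its quantile function. The distribution of $\theta$ may have atoms, at which players may mix.

For two sets of strategies, we write $\mathcal E'\ge_{ws}\mathcal E$ (the **weak-set order**) if every element of $\mathcal E$ lies below some element of $\mathcal E'$, and every element of $\mathcal E'$ lies above some element of $\mathcal E$.

## 3 Equilibria and Their Comparative Statics

### 3.1 The main result

Consider a family of games $\Gamma(t)$ with common $n$ and $d$, indexed by $t$ in a partially ordered set. Let $\mathcal E(t)$ be the set of equilibria of $\Gamma(t)$, which by definition are symmetric and in monotone strategies.

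**Theorem 1.** *For a family of piecewise supermodular games $\Gamma(t)$:*

*(i) $\mathcal E(t)$ is a nonempty, compact, complete lattice. In particular, it has a largest and a smallest element.*

*(ii) If $w$ and each $\rho_j$ have increasing differences in own action and $t$, then $\mathcal E(t')\ge_{ws}\mathcal E(t)$ for all $t'\ge t$. Equivalently, the largest and smallest equilibria are nondecreasing in $t$.*

Part (ii) covers changes in the distribution of private information. Suppose $w$ and the $\rho_j$ have increasing differences in own action and $\theta$. A stochastic increase in $\theta$ raises $\theta(q)$ for every $q$, so it raises the extremal distributions of actions.

Under complete information, we obtain the following statement about mixed strategies.

**Corollary 1.** *Consider a family of piecewise supermodular games whose payoffs do not depend on $q$. Suppose that $d=1$, or that $w$ is strictly supermodular in $x$. Then Theorem 1 holds for the set of all symmetric mixed Nash equilibria, ordered by first-order stochastic dominance.*

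*Proof.* In either case, the best responses to any mixed strategy form a chain. The support of a symmetric equilibrium is therefore a compact chain. On such a chain, the sum of the coordinates is an order isomorphism and a homeomorphism onto a compact subset of $\mathbb R$. Taking quantiles, we can write the equilibrium as the distribution of a unique monotone strategy. Two monotone strategies are ordered pointwise if and only if their distributions are ordered by stochastic dominance. ∎

For $d\ge2$, these equilibria form a lattice although the space of mixed strategies does not (Kamae, Krengel, and O'Brien, 1977).

To see why (P2) is enough, take Example 1 with smooth pieces, and let the rival use a distribution $F$ with a continuous density $f$. Integration by parts gives the marginal payoff
$$J(x)f(x)+J_1(x)F(x)-\int_0^1\kappa(x,y)F(y)\,dy+\partial_x\pi_0(x,1).$$
Here $J$ is the jump in the payoff at a tie, $J_1$ is the jump in its own derivative, and $\kappa$ is the cross partial off the diagonal. The first two terms are the reason best responses are not monotone. But suppose two ordered distribution functions touch at an interior point $x$. They have the same value and the same density there, so these two terms drop out of the comparison. Since $\kappa\ge0$, the stochastically higher distribution gives the higher marginal payoff at $x$. The proof is arranged so that incentives are compared only at such points of contact.

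### 3.2 A sandwich theorem

Equilibria can have atoms and gaps, so we need to track a player's place within a tie. For a nondecreasing $\alpha:(0,1)\to[0,1]$ and $x\in[0,1]$, let
$$I_\alpha(x)=\big[\lambda\{\alpha<x\},\ \lambda\{\alpha\le x\}\big].$$
We call this interval a *pool* if it has positive length. A **ranked action** against $\alpha$ is a pair $(x,r)$ with $r\in I_\alpha(x)$. It means playing $x$ and being ranked above exactly those rivals whose types are below $r$. Ranked actions form a chain in the componentwise order.

The payoff from a ranked action in dimension $j$ is
$$\Pi_j(x,r;\alpha,q)=\mathbb E\,[\pi_k(x,y,q)].$$
In this expression the $\pi_k$ are the pieces of $\rho_j$, the rivals' actions $y$ are generated by $\alpha$, and $k$ is the number of rivals with types below $r$.

Fix a monotone strategy $Q$. A **position** in dimension $j$ is either a ranked action $(x,r)$ against $Q_j$ with $0<x<1$, or one of the two boundary actions $0$ and $1$. Its value $V_j$ is $\Pi_j(x,r;Q_j,q)$ in the first case. In the second case it is the average of $\Pi_j(x,\cdot\,;Q_j,q)$ over $I_{Q_j}(x)$. Throughout, an average over a single point means the value at that point. We treat boundary actions differently because a player can leave a boundary tie in only one direction.

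The positions in each dimension form a chain, with $0$ at the bottom and $1$ at the top. A vector of positions $\xi$ with underlying action $x\in X$ has value
$$V^Q(\xi,q)=W(x;Q,q)+\sum_jV_j(\xi_j,q).$$
The *own position* $\zeta^Q(q)$ of type $q$ has $j$th component $(Q_j(q),q)$ if $0<Q_j(q)<1$, and $Q_j(q)$ otherwise.

We call $Q$ a **subequilibrium** if, for almost every $q$,
$$V^Q(\zeta^Q(q),q)\ge V^Q(\xi,q)\qquad\text{for all }\xi\le\zeta^Q(q).$$
We call it a **superequilibrium** if the same inequality holds for all $\xi\ge\zeta^Q(q)$. If $Q$ has no pools, positions are just actions. The two notions then say that no downward deviation, or no upward deviation, is profitable.

**Proposition 1.** *In a piecewise supermodular game, a monotone strategy is an equilibrium if and only if it is both a subequilibrium and a superequilibrium. The set of equilibria is compact.*

**Theorem 2 (Sandwich).** *In a piecewise supermodular game, let $A$ be a set of subequilibria and $B$ a set of superequilibria, either of which may be empty. Suppose every element of $A$ lies below every element of $B$. Then there is an equilibrium that lies above every element of $A$ and below every element of $B$.*

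The proof, in Appendix A, has three parts. We first find equilibria of games on finite grids in which each type is confined between $A$ and $B$. We then pass to the limit. Finally, we show that a type's gain from ignoring her lower constraint does not increase with her type and vanishes at the bottom. The upper constraint is handled symmetrically.

*Proof of Theorem 1.* Compactness is part of Proposition 1, and Theorem 2 with $A=B=\emptyset$ gives existence. Given any $A\subset\mathcal E(t)$, let $B$ be the set of its upper bounds in $\mathcal E(t)$. An equilibrium between $A$ and $B$ is a least upper bound of $A$ in $\mathcal E(t)$. Greatest lower bounds are obtained in the same way. This proves (i).

For (ii), $V^Q$ has increasing differences in $(\xi,t)$ by Lemma 1(iii) in the Appendix. Hence an equilibrium of $\Gamma(t)$ is a subequilibrium of $\Gamma(t')$, and an equilibrium of $\Gamma(t')$ is a superequilibrium of $\Gamma(t)$. Now apply Theorem 2. ∎

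**Several groups.** Symmetry is needed only among players who are ranked against one another. Suppose the players are divided into finitely many groups, each with its own payoff of the form (1) satisfying (P1)–(P3). Here $y$ lists the actions of the other group members. Let each group's $w$ also depend continuously on the actions of nonmembers, with increasing differences between own action and those actions.

**Corollary 2.** *Among the equilibria in which each group uses a common monotone strategy, there are a largest and a smallest. Both are nondecreasing in $t$ if the hypothesis of Theorem 1(ii) holds for every group.*

*Proof.* Given a profile $\mathbf Q$ of group strategies, let $\Phi(\mathbf Q,t)$ list each group's largest equilibrium when the other groups follow $\mathbf Q$. By Theorem 1(ii), $\Phi$ is nondecreasing in $\mathbf Q$, and also in $t$ under the additional hypothesis. The profiles form a complete lattice. By Tarski (1955), $\Phi(\cdot,t)$ has a fixed point above every $\mathbf Q$ that satisfies $\mathbf Q\le\Phi(\mathbf Q,t)$. Every equilibrium at $t$ satisfies this inequality. Under the additional hypothesis, so does every equilibrium at a lower parameter. The argument for the smallest equilibrium is symmetric. ∎

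Groups of size one give the usual supermodular games on cubes with continuous payoffs.

## 4 Necessity of the Conditions

### 4.1 A converse for two players

Let $n=2$ and $d=1$, with complete information. Call a rank-order payoff **separable** if each of its two pieces is a continuous function of $x$ plus a continuous function of $y$. Such a payoff adds no complementarity or substitutability away from ties.

**Theorem 3 (Characterization).** *Let $u$ be a two-player rank-order payoff whose pieces are twice continuously differentiable on neighborhoods of $\Omega_0$ and $\Omega_1$. The following are equivalent.*

*(a) The game is piecewise supermodular, that is, $\partial_x\partial_y\pi_k\ge0$ on $\Omega_k$ for $k=0,1$.*

*(b) For every separable $s$ and every continuous nondecreasing function $g$ of own action, the symmetric mixed equilibria under $u+s+g$ weak-set dominate those under $u+s$.*

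*If (a) fails, then (b) fails for a pair of games that each have exactly one symmetric equilibrium.*

Thus robust comparative statics require complementarity away from ties and place no restriction on jumps or kinks at ties.

### 4.2 The remaining assumptions

The next examples show that four other restrictions cannot simply be dropped.

**Example 3 (Symmetry).** Consider a two-bidder all-pay auction with values $1>v_1\ge v_2>0$. In the unique equilibrium, bidder 2 bids zero with probability $1-v_2/v_1$ (see Baye, Kovenock, and de Vries, 1996). Raising $v_1$ strengthens bidder 1's incentive to bid, yet bidder 2 bids zero more often.

**Example 4 (The sign condition).** Three players pay their bids, and the middle bidder receives a prize of 1. Conditions (P1) and (P2) hold, but (P3) fails. One equilibrium is $Q\equiv1/3$. Another is $Q(q)=2q(1-q)$ for $q\le1/4$ and $Q(q)=3/8$ for $q>1/4$, because the average of $2r(1-r)$ over $[1/4,1]$ is $3/8$. Both have mean bid $1/3$. No symmetric equilibrium has a higher mean bid, since its payoff would be negative. Hence no equilibrium lies above both.

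**Example 5 (A continuum of actions).** Two players choose among three bids for a prize of 2, and ties are split. The first increment costs $c_1$ and the second costs $c_2$, where $c_1,c_2<1<c_1+c_2$. Against the mixed strategy $(\sigma_0,\sigma_1,\sigma_2)$, the two increments yield $1-\sigma_2-c_1$ and $1-\sigma_0-c_2$. The unique symmetric equilibrium has $\sigma_0=1-c_2$ and $\sigma_2=1-c_1$. Making the highest bid cheaper thus makes the lowest bid more likely. In particular, the finite games used in our proof need not have monotone comparative statics themselves.

**Example 6 (Strictness in Corollary 1).** Two players compete in two unrelated all-pay auctions, each with prize 1. The symmetric equilibria are the joint distributions with uniform marginals. No two of them are ordered by stochastic dominance.

## 5 Bertrand Games with Shoppers

Each of $n\ge2$ firms has unit cost $c\in[0,1)$ and sets a price $p\in[0,1]$. A firm sells $D(p,y)$ to consumers who regard the products as differentiated. In addition, a mass $\beta>0$ of shoppers buy one unit from the cheapest firm, splitting evenly at ties. Profit is
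$$(p-c)D(p,y)+\beta(p-c)\cdot(\text{share of shoppers}).$$

We assume that $D$ is positive, continuous, symmetric in $y$, and nonincreasing in $p$. We also assume that $(p-c)D(p,y)$ has increasing differences in $(p,y)$ for each $c$, so that the game without shoppers is supermodular. An example is $D=\phi(y)-bp$ with $\phi>b\ge0$ and $\phi$ continuous, symmetric, and nondecreasing. A constant $D$ gives Varian's model with constant marginal cost.

**Corollary 3.** *In this game:*

*(i) The symmetric mixed equilibria are all atomless, and they form a nonempty complete lattice under stochastic dominance.*

*(ii) This set rises with $c$ in the weak-set order.*

*(iii) If $(p-c)D(p,y)$ is concave in $p$, the set falls with $\beta$ in the weak-set order.*

*Proof.* Let $w$ be the first term of profit and $\rho$ the second. The game is piecewise supermodular. Both terms have increasing differences in $(p,c)$, because sales to each kind of consumer are nonincreasing in $p$. So Corollary 1 applies. The price 1 always earns a positive profit, so equilibrium prices exceed $c$. An atom at such a price could be profitably undercut. This proves (i) and (ii).

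For (iii), let $F$ be an equilibrium at $\beta$, and let $\bar p$ be the top of its support. Profit against $F$ is $U_\beta=W+\beta S$, where $S(p)=(p-c)(1-F(p))^{n-1}$. This function is continuous, so it is maximized at every point of the support. For $p\ge c$ we have $W(p)\le U_\beta(p)\le U_\beta(\bar p)=W(\bar p)$, while $W(p)<0$ for $p<c$. Thus $\bar p$ maximizes the concave function $W$, which is therefore nondecreasing on $[0,\bar p]$.

Fix $p$ in the support. If $\beta'<\beta$, then $U_{\beta'}$ is a convex combination of $U_\beta$ and $W$, so no lower price does better than $p$. Hence $F$ is a subequilibrium at $\beta'$.

Next, $S(p')\le S(p)$ for all $p'>p$. For $p'\le\bar p$ this follows from $\beta S=U_\beta-W$, and for $p'>\bar p$ it follows from $S(p')=0$. Hence $F$ is a superequilibrium at every $\beta'>\beta$. Theorem 2 now gives (iii). ∎

Profit does not have monotone differences in $(p,\beta)$. Part (iii) therefore shows that the sandwich theorem delivers comparisons beyond those of Theorem 1(ii).

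## 6 Concluding Remarks

In symmetric piecewise supermodular games, existence, lattice structure, and monotone comparative statics all hold without monotone best responses. This brings price dispersion, contests, and wars of attrition within the scope of order methods, including versions with no closed-form solution.

Two extensions remain open. Our types are independent and privately valued, which excludes affiliated and common-value auctions. Our rank effects are additive across dimensions, which excludes models in which the reward for winning in one dimension depends on the action in another, as in competitive screening.

## Appendix A Proofs for Section 3

Throughout, the game is piecewise supermodular. Replacing every action component $x$ by $1-x$ and every type $q$ by $1-q$ preserves (P1)–(P3), and it exchanges subequilibria with superequilibria. We call this *reflection*.

### A.1 Ranked actions

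In this subsection we fix one dimension and drop its index. We first extend (P2) to profiles with ties.

Let $x\le x'$, $k\le k'$, and $\tilde q\le q$. Let $\tilde y\le y$ be sorted vectors that agree in entries $k+1,\dots,k'$. Suppose that $(x,y),(x,\tilde y)\in\Omega_k$ and $(x',y),(x',\tilde y)\in\Omega_{k'}$. Then
$$\pi_{k'}(x',y,q)-\pi_k(x,y,q)\ \ge\ \pi_{k'}(x',\tilde y,\tilde q)-\pi_k(x,\tilde y,\tilde q).\tag{2}$$
To see this, form the nondecreasing list
$$y^1,\dots,y^k,\ x,\ y^{k+1},\dots,y^{k'},\ x',\ y^{k'+1},\dots,y^{n-1},$$
and replace its $i$th entry $z$ by $(1-\varepsilon)z+\varepsilon i/(n+1)$. Do the same for $\tilde y$. Both lists become strictly increasing. They differ only in rivals below the perturbed $x$ or above the perturbed $x'$. Apply (P2) to the type and to one rival at a time, and then let $\varepsilon\to0$. The same perturbation extends increasing differences in a parameter $t$ to the pieces.

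**Lemma 1.** *Let $\alpha:(0,1)\to[0,1]$ be nondecreasing.*

*(i) The expectation of $\rho(x,y,q)$ against $\alpha$ is the average of $\Pi(x,\cdot\,;\alpha,q)$ over $I_\alpha(x)$.*

*(ii) On a pool $I_\alpha(x)$, the function $\Pi(x,\cdot\,;\alpha,q)$ is constant or strictly monotone.*

*(iii) If $(x,r)\le(x',r')$, then $\Pi(x',r';\alpha,q)-\Pi(x,r;\alpha,q)$ is nondecreasing in $q$. It is also nondecreasing in $t$ if $\rho$ has increasing differences in own action and $t$.*

*(iv) Suppose $\alpha^m\to\alpha$ almost everywhere, and ranked actions $(x^m,r^m)$ against $\alpha^m$ converge to $(x,r)$. Then $(x,r)$ is a ranked action against $\alpha$, and $\Pi(x^m,r^m;\alpha^m,q)\to\Pi(x,r;\alpha,q)$.*

*Proof.* (i) If $I_\alpha(x)$ is a point, ties have probability zero. Otherwise the types of the tied rivals are independent and uniform on the pool. An independent uniform $r$ therefore has a uniformly distributed rank among them.

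(ii) Let the pool be $[a,b]$. Condition on which rivals are in the pool and on the types of the others. This fixes $y$. The player's rank is then a constant plus a binomial variable with success probability $(r-a)/(b-a)$. Hence $\Pi$ is a polynomial in $r$, and it is monotone by (P3). A monotone polynomial is constant or strictly monotone.

(iii) Take expectations in (2) with $\tilde y=y$, and argue likewise for $t$.

(iv) For almost every $s<r$ we have $\alpha(s)=\lim\alpha^m(s)\le x$. Similarly, $\alpha(s)\ge x$ for almost every $s>r$. So $r\in I_\alpha(x)$. For almost every profile of rival types, the number of types below $r^m$ is eventually the number below $r$. The claim follows from continuity of the pieces and bounded convergence. ∎

It follows that $U(x;Q,q)$ is supermodular in $x$ with increasing differences in $(x,q)$. Likewise, $V^Q(\xi,q)$ is supermodular in $\xi$ with increasing differences in $(\xi,q)$. The statement about $V^Q$ remains true if a boundary action $x$ is valued by averaging over any fixed subinterval of $I_{Q_j}(x)$.

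The next lemma is the precise form of the idea that incentives can be compared where two strategies touch. Let $M$ bound all pieces in absolute value, and put $C=4(n-1)M$.

**Lemma 2.** *Let $\tilde\alpha\le\alpha$. Let $(x,r)\le(x',r')$ be ranked actions against $\alpha$, and let $(x,\tilde r)\le(x',\tilde r')$ be ranked actions against $\tilde\alpha$. Then*
$$\Pi(x',r';\alpha,q)-\Pi(x,r;\alpha,q)\ \ge\ \Pi(x',\tilde r';\tilde\alpha,q)-\Pi(x,\tilde r;\tilde\alpha,q)-C\delta,$$
*where $\delta=|r-\tilde r|+|r'-\tilde r'|+\lambda\{s\in[r,r']:\alpha(s)\ne\tilde\alpha(s)\}$.*

*Proof.* Use the same rival types in all four expectations. Call a type $s$ *bad* if it lies between $r$ and $\tilde r$, or between $r'$ and $\tilde r'$, or if $s\in[r,r']$ and $\alpha(s)\neq\tilde\alpha(s)$.

If no rival is bad, the ranks $k$ and $k'$ are the same on both sides. The sorted action vectors then satisfy $\tilde y\le y$ and agree in entries $k+1,\dots,k'$, so (2) applies. Some rival is bad with probability at most $(n-1)\delta$, and in that event (2) fails by at most $4M$. ∎

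### A.2 Constrained games

Fix *finite* sets $A$ and $B$ as in Theorem 2. Let $L$ be the componentwise maximum of $A$ and $H$ the componentwise minimum of $B$. Set $L\equiv0$ if $A$ is empty and $H\equiv1$ if $B$ is empty. Then $L\le H$. For each positive integer $m$, define
$$X^m(q)=\Big\{x\in\tfrac1m\mathbb Z^d:\ \lfloor mL_j(q)\rfloor\le mx_j\le\lceil mH_j(q)\rceil\text{ for all }j\Big\}.\tag{3}$$

**Lemma 3.** *There is a monotone strategy $Q^m$ such that $Q^m(q)$ maximizes $U(\cdot\,;Q^m,q)$ over $X^m(q)$ for almost every $q$.*

*Proof.* Identify each monotone selection $Q$ from $X^m$ with its cutoffs $\lambda\{Q_j<k/m\}$, for $j\le d$ and $1\le k\le m$. The feasible cutoff vectors form a nonempty compact convex polytope. Payoffs are continuous in the rivals' cutoffs, so the correspondence of monotone best replies has a closed graph.

Fix the rivals' strategy. The objective is supermodular with increasing differences in $(x,q)$, and $X^m(q)$ is a finite sublattice that rises with $q$ in the strong set order. By Topkis's monotonicity theorem (Topkis, 1998), the sets of maximizers are also sublattices rising in that order. Equivalently,
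$$\Lambda=\{(q,x):x\text{ is optimal for }q\text{ in }X^m(q)\}$$
is a sublattice of $(0,1)\times X$. In particular, the largest optimal actions form a monotone best reply.

To prove convexity, let $Q'$ and $Q''$ be monotone best replies. Let $Q$ have as cutoffs the average of theirs, with weights $\eta$ and $1-\eta$. Draw $s$ uniformly, and let $z=(z_0,\dots,z_d)$ equal $(s,Q'(s))$ with probability $\eta$ and $(s,Q''(s))$ otherwise. Then $z\in\Lambda$ almost surely, and $z_j$ is distributed as $Q_j(s)$ for $j\ge1$.

Fix a type $q$ that is not a cutoff of $Q$, and write $(x_0,\dots,x_d)=(q,Q(q))$. For all indices $i$ and $l$,
$$\Pr(z_i\ge x_i)\ge1-q\qquad\text{and}\qquad\Pr(z_l\le x_l)\ge q,$$
and each inequality is strict when its index is not $0$. So for $(i,l)\ne(0,0)$ there is $z^{il}\in\Lambda$ with $z^{il}_i\ge x_i$ and $z^{il}_l\le x_l$. For $(0,0)$, take any point of $\Lambda$ with first coordinate $q$. Then
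$$(q,Q(q))=\bigvee_i\bigwedge_l z^{il}\in\Lambda .$$
So $Q$ is a best reply, and Kakutani's theorem gives $Q^m$. ∎

Given a monotone strategy $Q$, an action $z\in X$, and a type $q$, let $\langle z\rangle_q$ be the vector of positions with action $z$ whose rank in each interior component is the point of $I_{Q_j}(z_j)$ nearest to $q$. It is nondecreasing in $(z,q)$, and $\zeta^Q(q)=\langle Q(q)\rangle_q$. Define
$$Z(q)=\{\xi:\langle L(q)\rangle_q\le\xi\le\langle H(q)\rangle_q\}.$$

**Lemma 4.** *Let $X^m(q)$ be given by (3), or else let $A=B=\emptyset$ and $X^m(q)=X$. Suppose that for each $m$, $Q^m$ is a monotone strategy and $Q^m(q)$ maximizes $U(\cdot\,;Q^m,q)$ over $X^m(q)$ for almost every $q$. If $Q^m\to Q$, then $L\le Q\le H$, and $\zeta^Q(q)$ maximizes $V^Q(\cdot,q)$ over $Z(q)$ for almost every $q$.*

*Proof.* The bounds on $Q$ are immediate. Write $\zeta=\zeta^Q$ and $I_j=I_{Q_j}$. Pass to a subsequence along which $I_{Q_j^m}(z)$ converges to an interval $I_j^*(z)$, for every $j$ and $z\in\{0,1\}$. By Lemma 1(iv), $I^*_j(z)\subset I_j(z)$. Define $V^*$ in the same way as $V^Q$, except that boundary actions are valued by averaging over $I_j^*$.

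We discard a null set of types. Each remaining type $q$ satisfies $Q^m(q)\to Q(q)$, the optimality condition for every $m$, and the defining inequalities of every member of $A\cup B$. It is also not an endpoint of any $I_j^*(z)$, or of any pool of $Q$ or of a member of $A\cup B$.

Fix such a $q$. Put $x=Q(q)$ and $h_j=\Pi_j(x_j,\cdot\,;Q_j,q)$. Along a further subsequence, which may depend on $q$, each interval $I_{Q^m_j}(Q_j^m(q))$ converges to an interval $K_j$ with $q\in K_j\subset I_j(x_j)$. By Lemma 1, the type's expected payoff from $\rho_j$ converges to the average $\bar v_j$ of $h_j$ over $K_j$.

Call a pair $(z,v)$ *available* in dimension $j$ if there are feasible $j$th components $z^m\to z$ whose expected $\rho_j$-payoffs against $Q_j^m$ converge to $v$. Limits of such pairs are also called available. The sets $X^m(q)$ are products and $W$ is continuous. Hence optimality gives
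$$W(z;Q,q)+\sum_jv_j\ \le\ W(x;Q,q)+\sum_j\bar v_j\tag{4}$$
whenever each $(z_j,v_j)$ is available. The following pairs are available in dimension $j$:

- (a) $(x_j,\bar v_j)$;
- (b) $(z,\Pi_j(z,\min I_j(z);Q_j,q))$, if $L_j(q)<z\le H_j(q)$;
- (c) $(z,\Pi_j(z,\max I_j(z);Q_j,q))$, if $L_j(q)\le z<H_j(q)$;
- (d) $z\in\{0,1\}\cap[L_j(q),H_j(q)]$, paired with its average payoff over $I_j^*(z)$.

For (b) and (c), approach $z$ from one side by actions without pools and use Lemma 1(iv).

*Step 1. Suppose $I_j(x_j)=[a,b]$ is a pool. Then $h_j$ is nondecreasing if $x_j>0$, and nonincreasing if $x_j<1$.*

By reflection, it suffices to prove the first claim. Suppose it fails, so that $h_j$ is strictly decreasing by Lemma 1(ii). Since $q>a$, we have $\bar v_j<h_j(a)$. If $L_j(q)<x_j$, then using (b) in dimension $j$ and (a) elsewhere contradicts (4).

Otherwise $P_j(q)=x_j$ for some $P\in A$. Since $P\le Q$, we have $P_j=x_j$ on $[q,b)$. So $q$ belongs to a pool of $P_j$, and it lies in the interior of that pool. Let $\tilde h=\Pi_j(x_j,\cdot\,;P_j,q)$. Because $P$ is a subequilibrium, $\tilde h$ cannot be strictly decreasing. Indeed, if it were, a lower rank would be a profitable lower position when $x_j<1$, and an action just below $1$ would be profitable when $x_j=1$.

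Hence $\tilde h$ is nondecreasing. Near $q$ we have $P_j=Q_j=x_j$, so Lemma 2 applies with $\delta=0$. It shows that $h_j$ is nondecreasing near $q$, a contradiction.

*Step 2. The own position $\zeta(q)$ maximizes $V^*(\cdot,q)$ over $Z(q)$.*

We first show that $V^*$ assigns the value $\bar v_j$ to $\zeta_j(q)$. This is clear if $I_j(x_j)$ is a point. It follows from Step 1 if $0<x_j<1$, since $h_j$ is then constant.

Suppose $x_j=1$, with $I_j(1)=[a,1]$ and $I_j^*(1)=[a^*,1]$. If $q>a^*$, then $Q^m_j(q)=1$ for large $m$, so $K_j=I^*_j(1)$. If $q<a^*$, then $K_j\subset[a,a^*]$. In that case a strictly increasing $h_j$ would violate (4), by (d). Together with Step 1, this gives
$$\Pi_j(1,\cdot\,;Q_j,q)\text{ is constant on }[a,1]\quad\text{whenever }a<q<a^*.\tag{5}$$
So the value is $\bar v_j$ in both cases. The case $x_j=0$ follows by reflection.

By (4), it remains to show that each component of each $\xi\in Z(q)$ is worth no more than some available pair with the same action $z$.

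- If $z$ is a boundary action, use (d).
- If $z=x_j$ is interior, use (a).
- If $L_j(q)<z<H_j(q)$, use (b) or (c), according to the direction of monotonicity in Lemma 1(ii).
- If $z=L_j(q)<x_j$ is interior, then $I_j(z)\subset[0,q]$. The only rank allowed in $Z(q)$ is therefore $\max I_j(z)$, and (c) applies. The case $z=H_j(q)>x_j$ follows by reflection.

*Step 3. We may replace $V^*$ by $V^Q$.*

We change the valuation of one boundary action at a time and check that own positions remain optimal for all the types we have retained. By reflection, it suffices to treat the action $1$ in dimension $j$, with $a<a^*$. Let $V^\circ$ and $V'$ be the values before and after the change. They differ only at vectors $\xi$ with $\xi_j=1$.

For types in $(a,a^*)$, nothing changes, by (5). Fix one such type $q_0$.

Let $q<a$. Then $Q_j(q)<1$, so the value of $\zeta(q)$ is unchanged. By (5) and Lemma 1(iii), $\Pi_j(1,\cdot\,;Q_j,q)$ is nonincreasing. The new value of the action $1$ is thus at most $\Pi_j(1,a;Q_j,q)$, which is the limit of the values of interior positions as their actions rise to $1$. If $\xi\in Z(q)$ has $\xi_j=1$, then substituting these positions for $\xi_j$ eventually keeps it in $Z(q)$. Hence $V'(\xi,q)\le V^\circ(\zeta(q),q)=V'(\zeta(q),q)$.

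Let $q>a^*$ and $\xi\in Z(q)$. Then $\xi\wedge\zeta(q_0)\in Z(q_0)$ and $\xi\vee\zeta(q_0)\in Z(q)$. Supermodularity and increasing differences give
$$V'(\xi\vee\zeta(q_0),q)-V'(\xi,q)\ \ge\ V'(\zeta(q_0),q_0)-V'(\xi\wedge\zeta(q_0),q_0)\ \ge\ 0.$$
Both $\xi\vee\zeta(q_0)$ and $\zeta(q)$ have $j$th component $1$, so $V'$ compares them as $V^\circ$ does. Hence $V'(\zeta(q),q)\ge V'(\xi,q)$. ∎

*Proof of Proposition 1.* Suppose $Q$ is both a subequilibrium and a superequilibrium. For almost every $q$, write $\zeta=\zeta^Q(q)$. For every $\xi$, supermodularity gives
$$V^Q(\xi,q)\le V^Q(\xi\vee\zeta,q)+V^Q(\xi\wedge\zeta,q)-V^Q(\zeta,q)\le V^Q(\zeta,q).$$
Suppose $q$ lies inside a pool at an interior action in dimension $j$. Then $\Pi_j$ has an interior maximum on that pool, so it is constant there by Lemma 1(ii). Therefore $U(Q(q);Q,q)=V^Q(\zeta,q)$ for almost every $q$. By Lemma 1(i), the payoff from any action is an average of values $V^Q(\xi,q)$. So $Q$ is an equilibrium.

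Conversely, Lemma 4 with $X^m(q)=X$ shows that any limit of equilibria is both a subequilibrium and a superequilibrium. Applied to a constant sequence, this proves the other implication. Applied to an arbitrary sequence, it shows that the set of equilibria is closed, and hence compact. ∎

### A.3 Proof of Theorem 2

The set of equilibria is compact and the order is closed. By the finite intersection property, it suffices to treat finite $A$ and $B$.

Take the strategies $Q^m$ of Lemma 3, and let $Q$ be the limit of a subsequence. Write $V=V^Q$ and $\zeta=\zeta^Q$. By Lemma 4, $L\le Q\le H$. We will show that $Q$ is a subequilibrium. By reflection it is then also a superequilibrium, and so it is an equilibrium by Proposition 1.

Call a type $q$ *regular* if $\zeta(q)$ is optimal in $Z(q)$, and every $P\in A$ is continuous at $q$ and satisfies its subequilibrium inequality at $q$. Almost every type is regular. For regular $q$, define the gain from downward deviations,
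$$R(q)=\sup_{\xi\le\zeta(q)}V(\xi,q)-V(\zeta(q),q)\ \ge0.$$
By convention, $Q(0)=0$, $\zeta(0)=0$, and $R(0)=0$. We must show that $R=0$.

Let $q<q'$, where $q'$ is regular and $q$ is regular or zero. For $P\in A$, define
$$N_j^P=\lambda\{s\in[q,q']:P_j(s)\ne Q_j(s)\},\qquad \varepsilon_P(q,q')=3C\sum_{j:\,Q_j(q)\le P_j(q')}N^P_j .$$

**Claim.** *If $P\in A$ and $\zeta(q)\le\xi\le\zeta(q')$, then*
$$V(\xi\vee\langle P(q')\rangle_{q'},q')\ \ge\ V(\xi,q')-\varepsilon_P(q,q').$$

*Proof.* Let $z$ be the action underlying $\xi$, and put $p=P(q')$. Let $\mathcal J$ be the set of dimensions in which $\xi$ lies strictly below $\langle p\rangle_{q'}$. For $j\in\mathcal J$ we have $Q_j(q)\le z_j\le p_j$, as well as $z_j<1$ and $p_j>0$.

For each $j\in\mathcal J$ we choose ranks $r,r'$ against $Q_j$, and ranks $\tilde r,\tilde r'$ against $P_j$, for the actions $z_j$ and $p_j$ respectively. Boundary actions receive random ranks, defined through a uniform variable $\tau\in[0,1]$.

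- If $z_j>0$, then $\xi_j=(z_j,r)$ with $q\le r\le q'$. Put $\tilde r=\max\{r,\lambda\{P_j<z_j\}\}$. This lies in $I_{P_j}(z_j)$ because $P_j\le Q_j$, and it is at most $q'$ because $z_j\le p_j$. On $(r,\tilde r)$ we have $P_j<z_j\le Q_j$.
- If $z_j=0$, write $I_{Q_j}(0)=[0,b]$ and $I_{P_j}(0)=[0,\tilde b]$. Then $q\le b\le\tilde b\le q'$, and $P_j\ne Q_j$ on $(b,\tilde b)$. Put $r=\tau b$ and $\tilde r=\tau\tilde b$.
- If $p_j<1$, the rank in the $j$th component of $\langle p\rangle_{q'}$ is $r'=\min\{q',\lambda\{Q_j\le p_j\}\}$, which is at least $q$. Put $\tilde r'=q'$. On $(r',q')$ we have $P_j\le p_j<Q_j$.
- If $p_j=1$, write $I_{Q_j}(1)=[a,1]$ and $I_{P_j}(1)=[\tilde a,1]$. Then $q\le a\le\tilde a\le q'$, and $P_j\ne Q_j$ on $(a,\tilde a)$. Put $r'=1-\tau(1-a)$ and $\tilde r'=1-\tau(1-\tilde a)$.

In all cases, $(z_j,r)\le(p_j,r')$ and $(z_j,\tilde r)\le(p_j,\tilde r')$. Moreover, $|r-\tilde r|$ and $|r'-\tilde r'|$ are each at most $N_j^P$.

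The interval $[r,r']$ extends below $q$ only if $z_j=0$, and then $P_j=Q_j=0$ below $q$. It extends above $q'$ only if $p_j=1$, and then $P_j=Q_j=1$ above $q'$. Thus Lemma 2 applies with $\delta\le3N_j^P$.

Define a vector of positions $\chi$ against $P$ as follows. For $j\in\mathcal J$, let $\chi_j=(z_j,\tilde r)$ if $z_j>0$ and $\chi_j=0$ if $z_j=0$. For $j\notin\mathcal J$, let $\chi_j=\zeta^P_j(q')$. Then $\chi\le\zeta^P(q')$, and the action underlying $\chi$ is $z\wedge p$. By (P1),
$$W(z\vee p;Q,q')-W(z;Q,q')\ \ge\ W(p;P,q')-W(z\wedge p;P,q').$$
Add to this the inequalities of Lemma 2 for $j\in\mathcal J$, and average over $\tau$. We obtain
$$V(\xi\vee\langle p\rangle_{q'},q')-V(\xi,q')\ \ge\ V^P(\zeta^P(q'),q')-V^P(\chi,q')-\varepsilon_P(q,q').$$
The right side is at least $-\varepsilon_P(q,q')$, because $P$ is a subequilibrium. This proves the Claim. ∎

Now take any $\xi\le\zeta(q')$. We raise it in two stages. First let $\xi'=\xi\vee\zeta(q)$. If $q=0$, then $\xi'=\xi$. Otherwise, supermodularity and increasing differences give
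$$V(\xi,q')-V(\xi',q')\ \le\ V(\xi\wedge\zeta(q),q)-V(\zeta(q),q)\ \le\ R(q).$$

Second, join $\xi'$ with $\langle P(q')\rangle_{q'}$ for each $P\in A$ in turn. Each resulting vector stays between $\zeta(q)$ and $\zeta(q')$, so the Claim applies at every step. The final vector belongs to $Z(q')$, so its value is at most $V(\zeta(q'),q')$. Taking the supremum over $\xi$ gives
$$R(q')\ \le\ R(q)+\sum_{P\in A}\varepsilon_P(q,q').\tag{6}$$

The error term in (6) is at most $C'(q'-q)$, where $C'=3Cd|A|$. For almost every $q$, it is in fact $o(q'-q)$ as $q'\downarrow q$. To see this, fix $P$ and $j$.

- If $P_j(q)<Q_j(q)$, continuity of $P$ at $q$ removes $j$ from the sum defining $\varepsilon_P$ once $q'$ is close to $q$.
- At almost every $q$ with $P_j(q)=Q_j(q)$, the Lebesgue density theorem gives $N_j^P=o(q'-q)$.

By the first bound, $\varphi(q)=R(q)-C'q$ is nonincreasing on its domain. Extend it to a nonincreasing function on $[0,1)$. By the second bound, $\varphi'\le-C'$ almost everywhere. Lebesgue's theorem on monotone functions then gives
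$$\varphi(q)-\varphi(0)\le\int_0^q\varphi'(s)\,ds\le-C'q .$$
Hence $R(q)\le0$ for every regular $q$, and $Q$ is a subequilibrium. ∎

## Appendix B Proof for Section 4

*Proof of Theorem 3.* If (a) holds, the games with payoffs $u+s+tg$, for $t\in\{0,1\}$, are piecewise supermodular and have increasing differences in $(x,t)$. Corollary 1 gives (b).

Suppose (a) fails. Let $\kappa$ be the cross partial of $u$ off the diagonal. There are interior points $x_0\ne y_0$ with $\kappa(x_0,y_0)<0$. Put
$$J(x)=\pi_1(x,x)-\pi_0(x,x),\qquad e(x)=\partial_y\pi_1(x,x)-\partial_y\pi_0(x,x).$$
For $\gamma>0$, let $\hat u$ have the pieces $\pi_0+\gamma(y-x)$ and $\pi_1-J(x)+\gamma(x-y)$. Then $\hat u$ is continuous and $\hat u-u$ is separable.

Let $F_0$ and $F_1$ be distribution functions on $[0,1]$, and put $G=F_0-F_1$. Integration by parts gives
$$\Delta(x):=\int\hat u(x,y)\,d(F_1-F_0)(y)=\int_0^1\partial_y\hat u(x,y)\,G(y)\,dy .$$
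Splitting the last integral at $y=x$ shows that $\Delta$ is Lipschitz. Almost everywhere,
$$\Delta'(x)=(\mathcal TG)(x):=-(2\gamma-e(x))\,G(x)+\int_0^1\kappa(x,y)G(y)\,dy.\tag{7}$$

*Uniqueness.* Take $2\gamma>\sup|e|+\sup|\kappa|$. Suppose $F_0$ and $F_1$ are both symmetric equilibria of a game whose payoff is $\hat u$ plus a continuous function of own action. Adding the two equilibrium inequalities and integrating by parts gives
$$0\le\int\Delta\,d(F_1-F_0)=\int_0^1\Delta'G\,dx\le-\big(2\gamma-\sup|e|-\sup|\kappa|\big)\int_0^1G^2\,dx .$$
Hence $F_0=F_1$.

*Failure of monotonicity.* Choose a smooth $G_0\ge0$ on $[0,1]$ that vanishes only at $x_0$ and satisfies $\int\kappa(x_0,y)G_0(y)\,dy<0$. This is possible by concentrating $G_0$ near $y_0$.

The integral $\int\kappa(x,y)G_0(y)\,dy$ is continuous in $x$, so it is negative on a neighborhood of $x_0$. Outside that neighborhood, $G_0$ is bounded away from zero. Hence $\mathcal TG_0<0$ on all of $[0,1]$ once $\gamma$ is large enough. Subtracting a small positive constant from $G_0$ gives a smooth $G_1$ with $\mathcal TG_1<0$ and $G_1(x_0)<0$.

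On $[0,1)$, let $F_0(x)=(1+x)/3$ and $F_1=F_0-\varepsilon G_1$, and set $F_0(1)=F_1(1)=1$. For small $\varepsilon>0$, both are distribution functions. Define
$$s=\hat u-u-\int\hat u(x,y')\,dF_0(y'),\qquad g=-\Delta .$$
Then $s$ is separable, and $g$ is continuous and nondecreasing by (7).

Under $u+s$, every action earns zero against $F_0$. Under $u+s+g$, every action earns zero against $F_1$. So $F_0$ and $F_1$ are symmetric equilibria of the respective games, and they are unique by the argument above. Since $F_1(x_0)>F_0(x_0)$, the distribution $F_1$ does not stochastically dominate $F_0$. Thus (b) fails. ∎
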